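# PL-VFL: The Minimax Cost of Feature and Sample Privacy in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tradeoff between feature privacy, accuracy, and communication in Vertical Federated Learning for arbitrary classes of local models. Suppose that $M$ parties share $N$ samples, each party exchanges $B$ bits, and each party's entire feature set is protected with budget $\epsilon$. For the squared loss, the minimax excess risk equals, up to lower-order factors, the Rademacher complexity of one party's class at sample size $\min\{N,M^2\epsilon^2,B\}$. The lower bound holds for all protocols. The upper bound holds for every sufficiently smooth convex loss and is attained by Perturbed Leader VFL (PL-VFL), which uses one secure sum and one broadcast bit per iteration. PL-VFL also gives end-to-end sample privacy at any constant budget, even for classes that have no differentially private learner. Finally, we show that nonconvex fusion models can be trained under both guarantees, but that $M^2$ must then be replaced by about $M$.

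## 1 Introduction

In Vertical Federated Learning (VFL), several parties hold different features of the same samples. Each party maps its features to an embedding with a local model, and a server predicts a label from the aggregated embeddings. The local models stay with their owners, so it is the training messages that need protection.

Tran et al. (2025) identified two goals for these messages. *Sample privacy* hides one row of the data. Their new notion of *feature privacy* hides everything that one party holds. They proposed PBM-VFL, which combines the Poisson Binomial Mechanism (Chen et al., 2022) with secure aggregation, and studied how its privacy, error, and communication interact.

That analysis leaves the true tradeoff open. Its convergence bound has an error floor, because noise enters a nonlinear loss. Its sample privacy bound covers one released sum, although a sample also affects later sums through the trained models. Its feature privacy bound omits a factor of order $N$ (Remark 6.2). It has no lower bound.

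We show that the tradeoff is governed by one effective sample size,
$$n^*=\min\{N,\ \lceil M^2\epsilon^2\rceil,\ B\}.$$
For example, if the local models are ensembles from a class of VC dimension $d\le n^*$, the optimal excess risk is, up to logarithms,
$$\sqrt{\frac dN}+\frac{\sqrt d}{M\epsilon}+\sqrt{\frac dB}.$$

Our contributions are the following.

1. We introduce PL-VFL and bound its excess risk by the Rademacher complexity $R_{n^*}$ of the local class, up to logarithms, under both privacy guarantees. The local models need not be smooth or convex in their parameters.
2. We prove that replacing one sample moves the entire embedding vector of a perturbed leader by a Euclidean distance independent of the class and of the number of samples. This yields sample privacy without adding noise to model parameters.
3. We prove a lower bound of $R_{n^*}^{1+o(1)}$ for each class and all protocols.
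4. We extend both privacy guarantees to nonconvex fusion models, and we show that the $M^2$ scaling requires convexity.

**Related work.** Minimax results for vertically partitioned data concern sample privacy for specific estimation problems (Amorino & Gloter, 2023), most recently two-server linear regression (Auddy et al., 2026). Wang et al. (2020) bound the sensitivity of VFL messages for generalized linear models. Feature privacy is a form of joint differential privacy (Kearns et al., 2014). Hsu et al. (2016) solve jointly private convex programs by broadcasting dual variables, with an error that grows with the number of coupling constraints, here the number of samples. Talwar et al. (2014) bound the error of centralized private optimization by Gaussian width.

The closest stability results come from private prediction (Dwork & Feldman, 2018; Dagan & Feldman, 2020). At the optimal sample size, the latter bound the change in each prediction by $\tilde O(\sqrt{d/n})$, which gives $\tilde O(\sqrt d)$ in Euclidean norm over $n$ predictions. Our bound has no dependence on $d$.

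Our local update is Follow the Perturbed Leader (Kalai & Vempala, 2005), with Laplace perturbations on the samples (Syrgkanis et al., 2016), analyzed by smoothing (Abernethy et al., 2014). Related regret bounds appear in Block et al. (2022) and Buzaglo & Hazan (2026). Our gradient estimate uses random Fourier features (Rahimi & Recht, 2007). The lower bounds adapt fingerprinting and selection arguments (Dwork et al., 2015; Steinke & Ullman, 2017).

**Outline.** Sec. 2 collects tools. Secs. 3 and 4 define the training problem and the privacy goals. Sec. 5 gives the algorithm, Sec. 6 gives the results, and Sec. 7 concludes. The longer proofs are in the appendix.

## 2 Background

### 2.1 Differential Privacy

An observer's view is $(\epsilon,\delta)$-differentially private (DP) if, for all adjacent datasets $\mathbf X,\mathbf X'$ and all events $E$,
$$\Pr\nolimits_{\mathbf X}(E)\le e^\epsilon\Pr\nolimits_{\mathbf X'}(E)+\delta.\tag{1}$$
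We use a standard form of adaptive composition.

**Lemma 2.1.** Suppose that the view is generated in steps. Suppose that the conditional log-likelihood ratio of step $t$ is at most $\eta_t$ in absolute value, where $\eta_t$ is determined before that step. If $\sum_t\eta_t^2\le V$ with probability at least $1-\delta/2$ under $\mathbf X$, then (1) holds with $\epsilon=V/2+\sqrt{2V\log(2/\delta)}$.

*Proof.* Let $Y$ be the total log-likelihood ratio. A log-likelihood ratio bounded by $\eta$ gives Rényi divergence of order $\alpha$ at most $\alpha\eta^2/2$ (Bun & Steinke, 2016). Hence $\mathbb E\exp\big(\theta Y-\frac{\theta(\theta+1)}2\sum_t\eta_t^2\big)\le1$ for $\theta>0$. Markov's inequality with $\theta=\sqrt{2\log(2/\delta)/V}$ gives $\Pr(Y>\epsilon,\ \sum_t\eta_t^2\le V)\le\delta/2$. Thus $\Pr(Y>\epsilon)\le\delta$. ∎

### 2.2 Secure Aggregation

We model secure aggregation (Bonawitz et al., 2016) as an ideal operation. Each party submits an element of $\mathbb Z_q$, at a cost of $\lceil\log_2q\rceil$ bits, and the server learns only the sum. We use noise that can be split among the parties.

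**Lemma 2.2.** Let $q$ be even and $0<r<1$. There is a law $\mathsf N(r)$ on $\mathbb Z_q$ whose $k$th Fourier coefficient is $r^{\min\{k,q-k\}}$, and $\mathsf N(r)*\mathsf N(r')=\mathsf N(rr')$. If $r\le1/4$, a shift by an integer $\Delta$ changes each log-probability by at most $12r\cdot2\pi|\Delta|/q$.

*Proof.* The cyclic distance between two points is half the Hamming distance between the indicators of the half-circles that start at them. So $r^{\mathrm{distance}}$ is a product of positive semidefinite kernels, and its inverse Fourier transform is a probability law. Convolution multiplies Fourier coefficients.

The mass at $x$ is $\psi(2\pi x/q)/q$, where $\psi(\phi)=\sum_{-q/2<k\le q/2}r^{|k|}\cos k\phi$. For $r\le1/4$ we have $\psi\ge1-\frac{2r}{1-r}\ge\frac13$ and $|\psi'|\le\frac{2r}{(1-r)^2}\le4r$. ∎

### 2.3 Complexity of a Model Class

Let $\mathcal H$ be a symmetric convex class of maps $\mathcal X\to[-1,1]^P$, and let $\varsigma_i$ denote independent uniform signs. The Rademacher complexity is
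$$R_n=\sup_{x_i\in\mathcal X,\ c_i\in[P]}\ \mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varsigma_i\,h(x_i)_{c_i}.$$
The function $W(n)=nR_n$ is nondecreasing and subadditive. It also satisfies
$$W(k)\le2\sqrt{k/n}\;W(n)\qquad(k\le n).\tag{2}$$
To see this, repeat each of $k$ points $l=\lfloor n/k\rfloor$ times, and use Jensen's inequality and $\mathbb E|\varsigma_1+\dots+\varsigma_l|\ge\sqrt{l/2}$.

For $P=1$, let $\mathrm{fat}(\lambda)$ be the largest $d$ such that $\mathcal H$ realizes every vector of $[-\lambda,\lambda]^d$ on some $d$ points. For symmetric convex classes this is the fat-shattering dimension. We use three published results.

**Theorem 2.3.**

(a) (Maurer, 2016.) For any class of $\mathbb R^P$-valued maps $f$ and any $L$-Lipschitz functions $\ell_i$,
$$\mathbb E\sup_f\sum_i\varsigma_i\ell_i(f(x_i))\le\sqrt2L\;\mathbb E\sup_f\sum_{i,c}\varsigma_{ic}f(x_i)_c.$$

(b) (Mendelson & Vershynin, 2003.) For $P=1$ and $0<\rho<1$, the $\rho$-covering number of $\mathcal H$ in $L_2$ of any probability measure is at most $(2/\rho)^{C\,\mathrm{fat}(c\rho)}$, with absolute constants $C,c>0$.

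(c) (Hadar et al., 2019, Eq. (10).) Two players hold uniform sign strings whose coordinate pairs are i.i.d. with correlation $\mu$. They exchange at most $B$ bits interactively. If $Q_\mu$ is the joint law of the transcript and one player's string, then $\mathrm{KL}(Q_\mu\|Q_0)\le\mu^2B$.

## 3 Training Problem

There are $M\ge4$ parties and $N$ i.i.d. samples $(x_1^i,\dots,x_M^i,y^i)$. Party $m$ holds $\mathbf X_m=(x_m^i)_{i\le N}$, and the server holds the labels. Features may be arbitrarily dependent across parties. Each party must end with a model $h_m\in\mathcal H$, and the risk is
$$\mathcal L(h_1,\dots,h_M)=\mathbb E\,\ell\Big(\frac1M\sum_{m=1}^Mh_m(x_m),\,y\Big).$$
The *excess risk* of a protocol is the expected risk of its output minus $\inf_{\mathcal H^M}\mathcal L$.

**Assumption 3.1 (Local models).** The class $\mathcal H$ is symmetric and convex, and its restriction to each finite set is compact. Some coordinate of some model equals $1$ at an input $a$.

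**Assumption 3.2 (Loss).** The function $\ell(\cdot,y)$ is convex on $[-1,1]^P$. Its partial derivatives of order at most $P+4$ are bounded on $[-2,2]^P$, uniformly in $y$.

**Assumption 3.3 (Signed inputs, used only for lower bounds).** There is an input $0$ at which all models vanish. Each input $x$ has an opposite $-x$ with $h(-x)=-h(x)$ for all $h$.

Assumption 3.1 permits any bounded architecture, provided that a party may output an ensemble. Taking the closed convex hull of a symmetric class does not change $R_n$. The normalization gives $R_n\ge1/\sqrt{2n}$.

Assumption 3.2 covers the squared, logistic, and cross-entropy losses. A bounded linear fusion layer can be absorbed into the local models. Smoothness is measured on the scale of the *average* embedding, so each party has influence $O(1/M)$ on the loss.

Assumption 3.3 holds for linear models and bias-free tanh networks. Any class satisfies it after we append a feature in $\{-1,0,1\}$ that multiplies the output, and this does not change $R_n$.

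Below, $C$ and $c$ are positive constants that depend only on $P$ and the bounds in Assumption 3.2.

## 4 Privacy Goals

All participants follow the protocol. A *coalition* consists of the server and at most $M/2$ parties. Its view contains its members' data, randomness, messages, and final models. Fix $\epsilon\in[1/M,1]$, $\epsilon_s\in(0,1]$, and $\delta\in(0,1/M]$. For every coalition we require the following.

- **Feature privacy.** The view is $(\epsilon,\delta)$-DP when the entire dataset $\mathbf X_m$ of a party outside the coalition is replaced.
- **Sample privacy.** The view is $(\epsilon_s,\delta)$-DP when all features of one sample that are held outside the coalition are replaced.

As in Tran et al. (2025), the labels are not protected and the local models are not published.

Our lower bounds need only feature privacy against each single party. They allow arbitrary interaction, correlated randomness, and a trusted helper. A protocol uses $B$ bits if each party's conversation with everyone else, viewed as a two-player protocol, has at most $B$ bits.

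## 5 Algorithm

PL-VFL uses the first $n$ samples and runs for $n$ iterations. Set
$$\Lambda=\log(4/\delta),\qquad\kappa=c_0\,\epsilon_s\Lambda^{-3/2},\qquad q=2Mn,$$
where $c_0\le1/4$ is a sufficiently small constant.

**Local updates.** Let $Z_m\subseteq[-1,1]^{n\times P}$ be the set of embedding matrices that $\mathcal H$ produces on the $n$ inputs of party $m$. Let $\xi$ have independent entries with density $\varphi(x)=e^{-|x|}/2$. Define
$$\sigma_m(G)=\max_{z\in Z_m}\langle G,z\rangle,\qquad\Phi_m(G)=\mathbb E\,\sigma_m(G+\xi).$$
The party's current embeddings are $\nabla\Phi_m(G)\in Z_m$, where $G$ is a public matrix of accumulated feedback. This is the mean solution of a randomly perturbed local training problem. We assume that it is computed exactly.

**Gradient estimates.** Write $|\omega|_+=1+\|\omega\|_1$. Multiply $\partial_c\ell(\cdot,y)$ by a smooth cutoff that equals $1$ on $[-1,1]^P$ and is supported in $(-2,2)^P$. Its Fourier series gives
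$$\partial_c\ell(z,y)=\sum_{\omega\in\mathbb Z^P}a_{c,y}(\omega)e^{\mathbf i\,\omega\cdot z}\quad(z\in[-1,1]^P),\qquad|a_{c,y}(\omega)|\le C|\omega|_+^{-P-3}.\tag{3}$$
Let $p(\omega)$ be the probability law proportional to $|\omega|_+^{-P-1}$. By (3), the estimate $\hat g$ below is bounded in absolute value by a number $A=C/\kappa^2$.

> **Algorithm 1: PL-VFL**
>
> Initialize $G^0=0\in\mathbb R^{n\times P}$. For $t=1,\dots,n$:
>
> 1. Publicly draw $k_t=(i_t,c_t)$ uniformly from $[n]\times[P]$, and draw $\omega\sim p$. Set $r=\kappa/|\omega|_+$.
> 2. Party $m$ computes $z_m^t=\nabla\Phi_m(G^{t-1})$, draws $\nu_m\sim\mathsf N(r^{2/M})$, and submits $\mathrm{round}\big(\frac n\pi\,\omega\cdot z_{m,i_t}^t\big)+\nu_m$ modulo $q$.
> 3. The server receives the sum $v$ and computes $\hat g=\mathrm{Re}\big(a_{c_t,y^{i_t}}(\omega)\,e^{2\pi\mathbf iv/q}\big)\big/\big(p(\omega)r^2\big)$.
> 4. The server broadcasts a random sign $s_t$ with mean $-\hat g/A$.
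> 5. Everyone obtains $G^t$ by adding $s_t$ to entry $k_t$ of $G^{t-1}$.
>
> Party $m$ outputs a model in $\mathcal H$ whose embedding matrix is $\frac1n\sum_tz_m^t$.

Let $\bar z^t=\frac1M\sum_mz_m^t$. The total noise multiplies the mean of $e^{2\pi\mathbf iv/q}$ by exactly $r^2$, and rounding moves its phase by at most $\pi/(2n)$. Therefore
$$\big|\mathbb E[\hat g\mid\text{past},k_t]-\partial_{c_t}\ell(\bar z_{i_t}^t,y^{i_t})\big|\le C/n.\tag{4}$$
The privacy noise causes no bias, and this removes the error floor.

**Information Sharing.** Apart from data-independent randomness, all that a coalition learns in an iteration is the sum of the other parties' submissions. There are at least $M/2$ such parties, so this sum carries noise $\mathsf N(r')$ with $r'\le r$.

Fix the past view, and consider two datasets that differ at a set $\mathcal A$ of parties. Let $\Delta z_m^t$ be the difference between the two values of $z_m^t$. The rounded value of party $m\in\mathcal A$ changes by at most $\frac n\pi\|\omega\|_1\|\Delta z_{m,i_t}^t\|_\infty+1$. By Lemma 2.2, the log-likelihood ratio of the sum is bounded in absolute value by
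$$\eta_t=\frac{12\kappa}M\sum_{m\in\mathcal A}\Big(\|\Delta z_{m,i_t}^t\|_\infty+\frac\pi n\Big).\tag{5}$$

**Communication Cost.** In each iteration a party sends $\lceil\log_2q\rceil$ bits and receives one. For $n\le M^2$, its total is at most $n(3\log_2M+3)$ bits.

## 6 Analysis

### 6.1 Privacy

#### 6.1.1 Feature Privacy

**Theorem 6.1.** If $n\le2M^2\epsilon^2$, then Algorithm 1 satisfies feature privacy.

*Proof.* Here $|\mathcal A|=1$, so (5) gives $\eta_t\le62\kappa/M$ and $\sum_t\eta_t^2\le C\kappa^2\epsilon^2$. Lemma 2.1 gives a budget of at most $C\kappa\epsilon\sqrt\Lambda\le\epsilon$. ∎

**Remark 6.2 (Comparison with PBM-VFL).** Theorem 6.1 of Tran et al. (2025) states a feature privacy cost per epoch that does not depend on $N$. Its proof uses parallel composition across samples. That step does not apply, because replacing a feature set changes every sample.

For a counterexample, take one full-batch iteration on $N$ identical samples, and flip the sign of one party's nonzero embedding in all of them. The released sums are independent, so the Rényi divergence is $N$ times that of one sum. PL-VFL obtains a guarantee independent of $N$ by releasing only $O(M^2\epsilon^2)$ sums.

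#### 6.1.2 Sample Privacy

Replacing a sample changes the local models, and so it changes the embeddings of all other samples. The next lemma bounds the total change.

**Lemma 6.3 (Stability).** Let $\Phi$ and $\Phi'$ be a party's potentials for two datasets that differ only in sample $j$. Let $G_j$ be row $j$ of $G$. For every class $\mathcal H$ and every $G$,
$$\|\nabla\Phi(G)-\nabla\Phi'(G)\|_2\le2\big(\|G_j\|_1+\sqrt2P\big).$$

*Proof.* Let $f=\sigma-\sigma'$. Each model has the same embeddings on the two datasets outside row $j$, so $|f(w)|\le2\|w_j\|_1$. Differentiating the Laplace density gives, for each entry $k$,
$$\partial_k(\Phi-\Phi')(G)=\mathbb E\big[\mathrm{sgn}(\xi_k)\,f(G+\xi)\big].$$
The variables $\mathrm{sgn}(\xi_k)$ are orthonormal. By Bessel's inequality, the Euclidean norm of this vector is at most $(\mathbb Ef(G+\xi)^2)^{1/2}\le2(\|G_j\|_1+\sqrt2P)$. ∎

**Theorem 6.4.** For every $n$ and every class $\mathcal H$, Algorithm 1 satisfies sample privacy.

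*Proof.* Let the datasets differ in sample $j\le n$. The number of iterations with $i_t=j$ is binomial with mean $1$. It exceeds $\Lambda+2$ with probability at most $e^{-\Lambda}=\delta/4$. Let $I_t$ indicate that this count is at most $\Lambda+2$ before iteration $t$, and set
$$D_t=\frac1M\sum_m\|\Delta z_{m,i_t}^t\|_\infty^2\in[0,4].$$
If $I_t=1$, then $\|G_j^{t-1}\|_1\le\Lambda+2$. The index $i_t$ is uniform and independent of the past, so Lemma 6.3 gives $\mathbb E[I_tD_t\mid\text{past}]\le C\Lambda^2/n$.

Since $e^{x/4}\le1+x/2$ on $[0,4]$, we get $\mathbb E\exp(\sum_tI_tD_t/4)\le e^{C\Lambda^2}$. By Markov's inequality, $\sum_tI_tD_t\le C\Lambda^2$ except with probability $\delta/4$.

By (5), $\eta_t^2\le288\kappa^2(D_t+\pi^2/n^2)$. Thus $\sum_t\eta_t^2\le C\kappa^2\Lambda^2$ except with probability $\delta/2$. Lemma 2.1 gives a budget of at most $C\kappa\Lambda^{3/2}\le\epsilon_s$. ∎

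### 6.2 Convergence

Let $\hat{\mathcal L}$ be the average loss on the $n$ samples used. The next result is proved in Appendix A.1.

**Theorem 6.5.** Under Assumptions 3.1 and 3.2, on every dataset, the output $\hat h$ of Algorithm 1 satisfies
$$\mathbb E\,\hat{\mathcal L}(\hat h)-\min\hat{\mathcal L}\le C\kappa^{-2}R_n.$$
On i.i.d. data, its excess risk is also at most $C\kappa^{-2}R_n$.

The theorem applies, for example, to thresholds on the real line. No DP algorithm that publishes its model can learn this class (Alon et al., 2019). In VFL, the parties can train such models jointly at a nearly optimal rate while the whole transcript remains private.

### 6.3 Tradeoffs

For $P=1$ and $\gamma\in(0,1)$, define
$$\Gamma=\sup_{0<\lambda\le1}\lambda^{1+\gamma}\sqrt{\min\{\mathrm{fat}(\lambda),n^*\}/n^*}.$$

**Theorem 6.6.** Let $P=1$ and $\ell(z,y)=(z-y)^2$ with $|y|\le1$. Under Assumptions 3.1 and 3.3, every feature-private protocol with $N$ samples and $B\ge1$ bits has, on some distribution, excess risk at least
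$$c_\gamma\Gamma\ \ge\ c'_\gamma R_{n^*}^{1+2\gamma}.$$
The constants depend only on $\gamma$.

The proof is in Appendix A.2. Its main construction has two kinds of parties. Teachers jointly add a hidden vector to the aggregate, and learners must cancel it. A group of about $\sqrt d/\epsilon$ teachers cannot privately convey a vector of dimension $d$. Each such group costs about $d/(M\epsilon)^2$ in risk, and there is room for $M\epsilon/\sqrt d$ groups.

Combining the bounds gives the main result.

**Theorem 6.7.** In the setting of Theorem 6.6, let $\mathcal E^*$ be the minimax excess risk over all $B$-bit protocols with feature and sample privacy. For every $\gamma\in(0,1)$,
$$c_\gamma R_{n^*}^{1+\gamma}\ \le\ \mathcal E^*\ \le\ \frac{C\log^3(4/\delta)\sqrt{\log M}}{\epsilon_s^2}\;R_{n^*}.$$
The upper bound holds for every $P$ and every loss that satisfies Assumption 3.2.

*Proof.* The lower bound is Theorem 6.6 with $\gamma/2$. For the upper bound, run Algorithm 1 with $n=\min\{n^*,\lfloor B/(3\log_2M+3)\rfloor\}$. By (2), $R_n\le C\sqrt{\log M}\,R_{n^*}$. Now apply Theorems 6.1, 6.4, and 6.5. If $n=0$, the claimed bound is at least a constant, and the zero model suffices. ∎

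When $R_n$ decays polynomially, the two bounds have the same exponent. For ensembles from a VC class and for norm-bounded linear models in a Hilbert space, taking $\lambda=1$ shows that $\Gamma\ge cR_{n^*}$, so the lower bound holds without the loss of $\gamma$.

Thus feature privacy limits the useful number of samples to about $M^2\epsilon^2$, and it limits the useful number of bits per party in the same way. With a fixed number of parties, no amount of data drives the excess risk to zero.

### 6.4 Nonconvex Fusion Models

Suppose now that the server also chooses a fusion model $g$ from a finite family $\mathcal G$, such as a discretized neural network. Drop Assumption 3.2, and assume only that each resulting loss $\ell_g(z,y)\in[0,1]$ is $1$-Lipschitz in $z$. Excess risk is measured against the global optimum over $\mathcal G\times\mathcal H^M$.

**Theorem 6.8.**

(a) Let $M\epsilon\ge2$ and $n=\min\{N,\lfloor M\epsilon\rfloor\}$. One ideal secure function evaluation, followed by Algorithm 1, gives feature and sample privacy with excess risk at most
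$$\frac{C\Lambda^{3/2}}{\epsilon_s^2}\sqrt{R_n+\frac{\log|\mathcal G|}n}.$$

(b) For the fixed loss $(1-z^2)/2$, there is a class with $R_n\le C\sqrt{M/n}$ for all $n$ on which every feature-private protocol has worst-case excess risk at least $1/12$, for all $N$ and $B$.

The proof is in Appendix A.3. The secure evaluation in (a) publishes private pseudo-labels, and logistic regression on them leads to a near-optimal solution of the nonconvex problem. We make no claim about the cost of this evaluation. Part (b) shows that, at $\epsilon=1$, the effective sample size $M$ cannot be raised to $M^{1+\gamma}$.

## 7 Conclusion

We showed that the accuracy of private VFL is governed by the effective sample size $\min\{N,M^2\epsilon^2,B\}$, and that sample privacy at a constant budget costs only logarithmic factors. We do not claim that the dependence on small $\epsilon_s$, the logarithms, or the rate in Theorem 6.8(a) is optimal. Our guarantees cover training, and predictions released afterwards need their own privacy accounting.

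## A Proofs

### A.1 Proof of Theorem 6.5

We first bound the regret of one party.

**Lemma A.1.** For every $z^*\in Z_m$, we have $\mathbb E\sum_ts_t(z^*-z_m^t)_{k_t}\le6nPR_n$.

*Proof.* Drop the subscript $m$. Fix $G$, an entry $k$, and a sign $s$, and let $e_k$ be the corresponding basis vector. Condition on the other entries of $\xi$. Let $\chi(x)$ be the right derivative $\partial_k\sigma(G+\xi)$ at $\xi_k=x$. This function is bounded and nondecreasing. An interval of length one with endpoint $x$ has Laplace probability at most $(e-1)\varphi(x)\le2\varphi(x)$. Hence
$$s\,\mathbb E[\chi(\xi_k+s)-\chi(\xi_k)]\le2\int\varphi\,d\chi=2\,\mathbb E[\mathrm{sgn}(\xi_k)\chi(\xi_k)].$$
By convexity of $\Phi$, for either sign $s$,
$$\Phi(G+se_k)-\Phi(G)-s\,\partial_k\Phi(G)\le2\,\mathbb E[\mathrm{sgn}(\xi_k)\,\partial_k\sigma(G+\xi)].$$
Since $\nabla\sigma(G+\xi)\in Z$ almost surely, the sum of the right side over $k$ is at most $2\,\mathbb E\sigma(\mathrm{sgn}\,\xi)\le2W(nP)\le2nPR_n$. Its average over $k$ is thus at most $2R_n$. Summing over iterations gives
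$$\mathbb E\Phi(G^n)\le\Phi(0)+\mathbb E\sum_ts_tz_{k_t}^t+2nR_n.$$
By Jensen's inequality, $\Phi(G^n)\ge\sigma(G^n)\ge\sum_ts_tz_{k_t}^*$.

To bound $\Phi(0)$, write $\xi_k=\mathrm{sgn}(\xi_k)\int_0^\infty\mathbf 1\{|\xi_k|>u\}\,du$. The number $N_u$ of entries with $|\xi_k|>u$ has mean $nPe^{-u}$. By (2),
$$\Phi(0)\le\int_0^\infty\mathbb EW(N_u)\,du\le2W(nP)\int_0^\infty e^{-u/2}du\le4nPR_n.\qquad∎$$

We now prove the theorem. Let $\bar z^*=\frac1M\sum_mz_m^*$ minimize $\hat{\mathcal L}$. By (4) and convexity,
$$A\;\mathbb E\big[s_t(\bar z^*-\bar z^t)_{k_t}\mid\text{past}\big]\ge\frac1P\big(\hat{\mathcal L}(\bar z^t)-\hat{\mathcal L}(\bar z^*)\big)-\frac Cn.$$
Average Lemma A.1 over the parties, and apply Jensen's inequality to the averaged iterate. This gives
$$\mathbb E\hat{\mathcal L}(\hat h)-\hat{\mathcal L}(\bar z^*)\le6AP^2R_n+C/n\le C\kappa^{-2}R_n.$$

For the excess risk, note that the support function of $\frac1M\sum_mZ_m$ is the average of the $\sigma_m$. Symmetrization and Theorem 2.3(a) therefore give
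$$\mathbb E\sup_{\mathcal H^M}(\mathcal L-\hat{\mathcal L})\le CW(nP)/n\le CR_n.\tag{6}$$
Also $\mathbb E\min\hat{\mathcal L}\le\inf\mathcal L$. These bounds prove the theorem. ∎

### A.2 Proof of Theorem 6.6

Write $n=n^*$. On $\mathbb R^d$ we use the normalized inner product $\langle u,v\rangle=\frac1d\sum_ju_jv_j$ and its norm. We identify a model with its values on the $d$ points under consideration.

**Lemma A.2.** Suppose that $\mathcal H$ realizes $[-\lambda,\lambda]^d$ on $a_1,\dots,a_d$, with $d\le n$. Let $2\le K\le M/2$ be an integer, and set $\mu=K/M$. There is a random problem instance in which certain parties, called learners, each have a hidden vector $u\in[-1,1]^d$ with independent symmetric coordinates, and the following hold.

(i) If the output $\hat h$ of every learner satisfies $\mathbb E\langle\hat h,u\rangle\le\lambda/12$, then the excess risk is at least $\mu\lambda/72$.

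(ii) If $v$ is a function of one learner's output and $\|v\|\le\rho$, then $\mathbb E\langle v,u\rangle\le6\mu\rho\sqrt{n/d}$.

In addition, some instance has excess risk at least $1/(60M)$.

*Proof.* **Case 1: $n=\lceil M^2\epsilon^2\rceil$.** Form $J=\lfloor M/(2K)\rfloor\ge1/(4\mu)$ groups, each with $K$ teachers and $K$ learners. Any remaining parties always receive input $0$.

Independently for each group, draw $p$ uniformly from $[-1,1]^d$. Give its teachers vectors $w_1,\dots,w_K\in\{\pm1\}^d$ with conditionally independent entries and mean $p$. The group's hidden vector is $u=\frac1K\sum_lw_l$, and $\mathbb E\|u\|^2\ge1/3$. A sample is generated as follows.

- With probability $2/3$, the label is $1$, every teacher receives $a$, and every learner receives $0$.
- Otherwise the label is $0$, and each group independently draws a uniform index $j$ and a uniform sign $o$. Its learners receive $oa_j$, and its teacher $l$ receives $-ow_{lj}a$.

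A teacher's model matters only through $\theta=h(a)\in[-1,1]$. On samples of the first kind the prediction is at most $1/2$, so these contribute at most $-2/(3M)$ to $\partial\mathcal L/\partial\theta$. Samples of the second kind contribute at most $2/(3M)$. Thus raising every $\theta$ to $1$ does not increase the risk. After this change, the independent signs give
$$\mathcal L=\text{constant}+\frac{\mu^2}3\sum_{\text{groups}}\|\bar h-u\|^2,\tag{7}$$
where $\bar h$ is the average model of the group's learners.

Compare with the feasible choice $\bar h=\lambda u$. We have
$$\|\bar h-u\|^2-(1-\lambda)^2\|u\|^2\ge\lambda\|u\|^2-2\langle\bar h,u\rangle.$$
Under the hypothesis of (i), the excess risk is at least $\frac{\mu^2J}3\cdot\frac\lambda6\ge\mu\lambda/72$.

For (ii), changing $w_l$ changes only the feature set of teacher $l$. So $v$ is $(\epsilon,\delta)$-DP in each $w_l$. Let $Y_l=\langle v,w_l-p\rangle$. Define $Y_l'$ in the same way, but compute $v$ from a run in which $w_l$ is replaced by a conditionally independent copy. Then $\mathbb EY_l'=0$ and $\mathbb E(Y_l')^2\le\rho^2/d$, and both variables are bounded by $2\rho$. Applying (1) to their positive and negative parts gives
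$$\mathbb EY_l\le\sinh(\epsilon)\,\mathbb E|Y_l'|+4\rho\delta\le2\epsilon\rho/\sqrt d+4\rho\delta.$$
The posterior mean of $p$ given the $w_l$ is $Ku/(K+2)$. Hence $\sum_l\mathbb EY_l=\frac{2K}{K+2}\mathbb E\langle v,u\rangle$, and $\frac{2K}{K+2}\ge1$. Now (ii) follows from $K\epsilon\le\mu\sqrt n$, $K\delta\le\mu$, and $d\le n$.

For the additional claim, use this construction with $K=d=\lambda=1$ and $a_1=a$, whatever the value of $n$. The hidden value is a uniform sign. By (1), a learner has $\hat h(a)u\le0$ with probability at least $(1-\delta)/(1+e)\ge1/5$. By (7), the excess risk is at least $1/(60M)$.

**Case 2: $n=\min\{N,B\}$.** Every party is a learner, with an independent uniform $u_m\in\{\pm1\}^d$. The label $y$ is a uniform sign. Independently given $y$, each party draws a uniform index $j$ and a sign $o$ with mean $\mu yu_{mj}$, and it receives $oa_j$.

The variables $yh_m(x_m)$ are independent, with means $\mu\langle h_m,u_m\rangle$. Any choice of models has risk at least $1-\frac{2\mu}M\sum_m\langle h_m,u_m\rangle$. The choice $h_m=\lambda u_m$ has risk at most $(1-\lambda\mu)^2+\lambda^2/M\le1-\lambda\mu$, since $2/M\le\mu\le1/2$. This proves (i).

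For (ii), fix a party. Condition on its indices $j$, on the other hidden vectors, and on all shared randomness. The party holds a string of signs. Everyone else can be simulated by one player who holds the labels. Let $V$ consist of the party's signs and its transcript. Let $Q_u$ be the law of $V$ given $u$, and let $Q_0$ be its law when the signs are independent of the labels.

Data processing gives $\mathrm{KL}(Q_u\|Q_0)\le N\mu^2$. Multiplying each label by the corresponding $u_j$ makes the pairs i.i.d. with correlation $\mu$ and preserves the independent law. So Theorem 2.3(c) gives $\mathrm{KL}(Q_u\|Q_0)\le B\mu^2$. Thus $I(u;V)\le n\mu^2$.

The coordinates of $u$ are independent, so Pinsker's inequality gives
$$\mathbb E\big\|\mathbb E[u\mid V]\big\|^2\le\frac2d\sum_jI(u_j;V)\le\frac{2n\mu^2}d.$$
Given $V$, the party's output is independent of $u$. The Cauchy–Schwarz inequality proves (ii). ∎

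We now prove the theorem.

**A chaining bound.** Fix any $d\le n$ points and a random $u\in[-1,1]^d$ with independent symmetric coordinates. For $\rho\in\{1,\frac12,\frac14,\dots\}$, let $\Pi_\rho h$ be the nearest point to $h$ in a minimal $\rho$-net, with $\Pi_1h=0$.

On these points the fat-shattering dimension is at most $n$. By Theorem 2.3(b) and the definition of $\Gamma$, the net at radius $2^{-k}$ has log-cardinality at most $Ckn\Gamma^22^{2k(1+\gamma)}$ for $k\ge1$. The corresponding link of the chain has norm at most $3\cdot2^{-k}$. For fixed $v$, the variable $\langle v,u\rangle$ is sub-Gaussian with parameter $\|v\|/\sqrt d$. Summing the expected maxima over the links gives
$$\mathbb E\sup_h\langle\Pi_\rho h,u\rangle\le C_\gamma\,\Gamma\sqrt{n/d}\;\rho^{-\gamma}\sqrt{\log(1/\rho)}.\tag{8}$$
With $d=n$ and uniform signs, (8) gives $R_n\le\rho+C'_\gamma\Gamma\rho^{-2\gamma}$. Taking $\rho\in(R_n/4,R_n/2]$ proves the second inequality of the theorem.

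**Choice of scale.** Choose $\lambda$ and $d=\min\{\mathrm{fat}(\lambda),n\}$ with $\lambda^{1+\gamma}\sqrt{d/n}\ge\Gamma/2$. For a constant $L\ge1$, let $\rho$ be the smallest power of two that is at least $\min\{1,L\lambda^{1-\gamma}\}$. Then $\lambda\le\rho\le2L\lambda^{1-\gamma}$.

If $\rho=1$, the right side of (8) is zero. Otherwise it is at most
$$2C_\gamma L^{-\gamma}\lambda\cdot\lambda^{\gamma^2}\sqrt{\log(1/\lambda)}.$$
This is at most $\lambda/24$ once $L$ is large enough in terms of $\gamma$. Set
$$\mu_0=\frac\lambda{144\rho}\sqrt{d/n},\qquad\text{so that}\qquad\mu_0\le\frac1{144},\quad\mu_0\lambda\ge\frac\Gamma{576L}.$$

If $M\mu_0<2$, the bound $1/(60M)$ in Lemma A.2 is at least $\mu_0\lambda/120$.

Otherwise, apply the lemma with $K=\lfloor M\mu_0\rfloor$, so that $\mu_0/2\le\mu\le\mu_0$. Write a learner's output as $\Pi_\rho\hat h+v$ with $\|v\|\le\rho$. By (8) and (ii), each part has expected inner product at most $\lambda/24$ with $u$. By (i), the excess risk is at least $\mu_0\lambda/144$.

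In both cases the excess risk is at least $c_\gamma\Gamma$. ∎

### A.3 Proof of Theorem 6.8

**Part (a).** Let $\tau=\sqrt{R_n+\log|\mathcal G|/n}$. We may assume $\tau\le1$. Set $\beta=\epsilon_s/(24P)$ and $Z=\frac1M\sum_mZ_m$. For $u\in\{\pm1\}^{n\times P}$, define
$$\Psi_u(z)=\sum_k\big(\beta u_kz_k-\log(2\cosh\beta z_k)\big),\qquad S(u,g)=\max_{z\in Z}\big\{\Psi_u(z)-\beta\tau n\,\hat{\mathcal L}_g(z)\big\}.$$
Note that $\sum_ue^{\Psi_u(z)}=1$ for each $z$.

The secure evaluation publishes $(u,g)$ with probability proportional to $e^{S(u,g)}$. This is an exponential mechanism (McSherry & Talwar, 2007) built on normalized maximum likelihood (Shtarkov, 1987). The parties then run Algorithm 1 with the rows of $u$ as labels, empirical loss $-\Psi_u/n$, and budgets $\epsilon/2$ and $\epsilon_s/2$. The server uses $g$.

*Privacy.* Each summand of $\Psi_u$ is $2\beta$-Lipschitz. Replacing a sample changes $S$ by at most $5P\beta\le\epsilon_s/4$. Replacing a feature set changes $S$ by at most $6nP\beta/M\le\epsilon/4$. So the draw uses at most half of each budget. Theorems 6.1 and 6.4 cover the second stage, since $n\le M^2\epsilon^2/2$.

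*The normalizing sum.* We claim that
$$\sum_u\max_{z\in Z}e^{\Psi_u(z)}\le e^{2\beta nPR_n}.\tag{9}$$
We use the minimax forecaster of Cesa-Bianchi et al. (1997). Let $F$ be the multilinear extension of the function $\varsigma\mapsto\max_{z\in Z}\langle\varsigma,z\rangle$ on sign matrices. On the solid cube, $F(b)\ge\max_{z\in Z}\langle b,z\rangle$. Also $F(0)\le nPR_n$. Order the entries, and define recursively
$$\tilde z_k=\partial_kF(b_1,\dots,b_{k-1},0,\dots,0),\qquad b_k=\tfrac12(u_k-\tanh\beta\tilde z_k).$$
Multilinearity gives $\langle b,\tilde z\rangle=F(b)-F(0)$. By concavity, for all $z\in Z$,
$$\Psi_u(z)\le\Psi_u(\tilde z)+2\beta\langle b,z-\tilde z\rangle\le\Psi_u(\tilde z)+2\beta F(0).$$
Each $\tilde z_k$ depends only on earlier entries of $u$, so $\sum_ue^{\Psi_u(\tilde z)}=1$. This proves (9).

*Accuracy.* Let $\hat z$ attain the maximum in $S(u,g)$, and let $\hat{\mathcal L}^*$ be the minimum empirical loss over $\mathcal G\times Z$. The normalizing constant of the draw is at least $e^{-\beta\tau n\hat{\mathcal L}^*}$. By (9),
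$$\Pr\big(\hat{\mathcal L}_g(\hat z)\ge\hat{\mathcal L}^*+x\big)\le|\mathcal G|\,e^{2\beta nPR_n-\beta\tau nx}.$$
Integrating gives $\mathbb E\hat{\mathcal L}_g(\hat z)-\hat{\mathcal L}^*\le C\tau/\beta$.

Let $z^u$ maximize $\Psi_u$ on the convex set $Z$. Strong concavity gives
$$\Psi_u(z^u)-\Psi_u(z)\ge\frac{\beta^2}6\|z-z^u\|_2^2\qquad(z\in Z).$$
The function $\hat{\mathcal L}_g$ is $n^{-1/2}$-Lipschitz, so the optimality of $\hat z$ yields $\|\hat z-z^u\|_2\le6\tau\sqrt n/\beta$. By Theorem 6.5, the output embeddings $z^{\mathrm{out}}$ satisfy $\mathbb E\|z^{\mathrm{out}}-z^u\|_2^2\le CnR_n/(\beta\kappa)^2$. Hence
$$\mathbb E\hat{\mathcal L}_g(z^{\mathrm{out}})-\hat{\mathcal L}^*\le\frac{C\tau}{\beta\kappa}.$$
Finally, (6), McDiarmid's inequality, and a union bound over $\mathcal G$ bound the expected generalization gap by $CR_n+C\sqrt{\log|\mathcal G|/n}\le C\tau$. This proves (a).

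**Part (b).** Let $D=3\cdot10^M$, and let $\mathcal H=\{x\mapsto\theta\cdot x:\|\theta\|_1\le1\}$ on $[-1,1]^D$. Then $R_n\le\sqrt{2\log(2D)/n}\le C\sqrt{M/n}$.

Give each party an independent mask $w_m\in\{0,1\}^D$ with independent Bernoulli$(1/10)$ entries. For each sample, draw a uniform $o\in\{\pm1\}^D$, and give party $m$ the vector $(o_jw_{mj})_j$.

With probability at least $1-e^{-3}>0.95$, some coordinate equals $1$ in every mask. If all parties select that coordinate, the prediction $z$ satisfies $z^2=1$.

Now let $\theta_1,\dots,\theta_M$ be the outputs of a feature-private protocol. For $m\ne m'$, the output $\theta_m$ is $(\epsilon,\delta)$-DP in $w_{m'}$. Comparing with a run on an independent copy of $w_{m'}$ gives $\mathbb E\sum_j|\theta_{mj}|w_{m'j}\le e/10+\delta$. Therefore
$$\mathbb Ez^2=\frac1{M^2}\sum_{m,m'}\mathbb E\sum_j\theta_{mj}w_{mj}\theta_{m'j}w_{m'j}\le\frac1M+\frac e{10}+\delta<0.78.$$
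The excess risk is at least $(0.95-0.78)/2>1/12$. ∎
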